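\documentclass[letterpaper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm,geometry,enumerate,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dd}{\mathrm{d}}
\allowdisplaybreaks

\begin{document}

\title{\bf Average Effects in Probit and Logit Panels with Proportionally Many Fixed Effects per Unit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study static probit and logit panels with $n$ units, $T$ periods and $d$ unit-specific coefficients, whose distribution given the covariates is unrestricted on a convex parameter set. We allow $d$ to be a small fixed fraction of $T$, so that the coefficients cannot be consistently estimated. Suppose that the information matrix is nondegenerate on each half of the panel, and that no $K$ periods carry more than a small share of the covariate variation in any direction, where $K$ exceeds a large multiple of $d$. For every such design we construct an estimating function with bias $O(e^{-cK})$ and bounded variance, conditionally on the covariates and uniformly over the fixed effects. The result covers average coefficients in both models, and marginal effects and low-leverage counterfactual probabilities in the probit model. With well-conditioned sub-Gaussian covariates that are independent over time, and coefficient vectors of bounded norm, $T\ge C(d+\log n)$ suffices for root-$n$ inference. Logit counterfactuals are harder. At a point of leverage $h\le1$ that is separated from the observed covariates, their minimax error is $\exp\{-\Theta(\sqrt{\log n/h})\}$ when $h\log n\ge1$, $K\ge C(d+\log n)$ and the parameter set is not too small.
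\end{abstract}

\noindent{\bf Keywords:} Panel data, random coefficients, average effects, incidental parameters, proportional asymptotics

\noindent{\bf JEL classification code:} C14, C23, C25, C55

\section{Introduction}

Consider the binary choice panel model
\begin{equation}\label{model}
\PP(Y_{it}=1\,|\,X_i,A_i)=F(X_{it}^\top A_i),\qquad i=1,\dots,n,\quad t=1,\dots,T,
\end{equation}
where $A_i\in\mathbb{R}^d$ may depend in any way on $X_i=(X_{i1},\dots,X_{iT})$. The object of interest is an average effect $\mu_0=\E[\mu(X_i,A_i)]$. How much heterogeneity can a panel of length $T$ support? In the linear model, least squares for each unit is conditionally unbiased, so average coefficients can be estimated with $d$ of the same order as $T$ \citep{Cha92,AB12}. We ask whether a nonlinear model can do the same.

\citet{BDPW26} separate three regimes: (A) $T$ is fixed; (B) $T$ grows and $A_i$ is consistently estimable; (C) $T$ grows and $A_i$ is not consistently estimable. They show that $\mu_0$ can remain estimable in regime (C), using two coefficients and a covariate whose variation shrinks with $T$. Their approximate operator inversion (AOI) estimator has exponentially small bias in a model with a scalar effect. Their theory does not bound its variance, which becomes very large in their regime (C) calculations.

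Regime (C) also arises with ordinary covariates, as soon as $d/T$ stays bounded away from zero. The periods then have average leverage $d/T$, and the information on a typical index $X_{it}^\top A_i$ stays bounded. There are only $T/d$ observations per fixed effect. One might therefore expect a bias that does not vanish, as in a panel of length $T/d$. This is indeed what happens if each coefficient has its own block of periods.

We show that the bias is instead governed by the number $K$ of periods that can be deleted with little loss of covariate variation in any direction. For dense covariates $K$ is of order $T$, even when $d$ is a small multiple of $T$. There are three results.

\begin{enumerate}[(i)]
\item Take any design with nondegenerate information and $K\ge Cd$. For a class of entire effect functions, one estimating function has conditional bias $O(e^{-cK})$ and bounded conditional variance at every value of the fixed effect (Theorem~\ref{thm:main}). The class contains coefficients in probit and logit models, and probit marginal and treatment effects. For time averages the variance is $O(1/T)$.
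\item Root-$n$ inference follows (Theorem~\ref{thm:clt}). With well-conditioned sub-Gaussian covariates, independent over time, and bounded $\|A_i\|$, it requires only $T\ge C(d+\log n)$. For time averages the estimator is asymptotically equivalent to one that observes every $A_i$.
\item For counterfactual probabilities at a new covariate value of leverage $h$, the two links differ (Theorem~\ref{thm:logit}). Under the design conditions, probit allows root-$n$ estimation when $h$ is below a constant. Logit allows it when $h\log n$ is small and rules it out when $h\log n$ is large. For $h\asymp d/T$, logit thus needs $T\gtrsim d\log n$, while $T\gtrsim d+\log n$ suffices for probit.
\end{enumerate}

The admissible ratio $d/T$ is a small constant that we do not optimize. The estimator is an explicit $U$-statistic of high order, and we do not give a fast algorithm for it.

\paragraph{Related literature.}
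The closest paper is \citet{BDPW26}, which builds on functional differencing \citep{Bon12} and its approximate version \citep{DW23}. Exponential shrinkage of identified sets with a fixed number of effects appears in \citet{CFHN13} and \citet{DDL21}. Large-$T$ corrections \citep{HN04} and higher-order orthogonalization \citep{BJW24} require consistent estimates of the effects.

For one unit, \eqref{model} is a high-dimensional binary regression. \citet{SC19} describe the bias of the logit MLE when $d\asymp T$ and covariates are Gaussian. \citet{CLM24} obtain root-$T$ estimators in that regime for Gaussian designs, and for designs with independent components and known covariance. For general designs, \citet{LSMDW24} show that the jackknife works when $d^{3/2}/T\to0$, up to logarithms. These papers fix the coefficient vector and average over i.i.d.\ covariates. Fixed effects call for more. The bounds must hold given the covariates, for coefficients chosen as a function of them, and the bias must be negligible after averaging over $n$ units.

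Our estimator is a higher-order $U$-statistic in the tradition of \citet{RLTV08}, \citet{KV18} and \citet{CK26}. The contribution is its analysis at a nonrandom design, where degeneracy with respect to the covariates is unavailable. The design condition is a form of the erasure robustness of \citet{FM12}. The proof borrows random colouring from \citet{AYZ95}, and the alternate removal of leaves and chains of a tree from \citet{MR85}. The role of entire functions, and the obstacle posed by the logistic poles, are known from measurement error models \citep{Ste89}, as is the reweighting of the logit score \citep{HW01}. The lower bound uses oscillating perturbations, as in deconvolution \citep{Fan91}.

\paragraph{Roadmap.}
Section~\ref{sec:setup} gives the assumptions and examples. Section~\ref{sec:est} defines the estimator, and Section~\ref{sec:theory} states its properties. Section~\ref{sec:logit} treats logit counterfactuals, and Section~\ref{sec:concl} concludes. Proofs are in the Appendix.

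\section{Setup and motivating example}\label{sec:setup}

\subsection{Model, average effects, and examples}

The triples $(Y_i,X_i,A_i)$ are i.i.d., and we usually omit $i$. Given $(X,A)$, the outcomes $Y_t\in\{0,1\}$ are independent over $t$ and satisfy \eqref{model}. The link $F$ is the normal distribution function $\Phi$ or the logistic one $\Lambda$. The effect $A$ lies in a known closed convex set $\cA\subset\mathbb{R}^d$. Its distribution given $X$ is otherwise arbitrary.

For a design $x=(x_1,\dots,x_T)$ let $S=\sum_t x_tx_t^\top$. Let $\cT_0$ and $\cT_1$ be the odd and the even periods. Matrix inequalities are in the positive semidefinite order, and $z^*$ is the conjugate transpose. The \emph{leverage} of a vector $z$ is $z^*S^{-1}z$. The assumptions involve numbers $L\ge1$, $\delta\in(0,1)$, $\beta>0$ and an integer $K\ge1$.

\begin{assumption}[Design]\label{as:design}
The matrix $S$ is invertible, and
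\begin{enumerate}[(i)]
\item $\sum_{t\in\cT_k}\mathbf{1}\{|x_t^\top\alpha|\le L\}\,x_tx_t^\top\ge S/L$ for $k=0,1$ and all $\alpha\in\cA$;
\item $\sum_{t\in J}x_tx_t^\top\le\delta S$ for every set $J$ of at most $K$ periods.
\end{enumerate}
\end{assumption}

Part (i) makes the information in each half of the panel comparable to $S$. Part (ii) is the main condition. It implies that every period has leverage at most $\delta$, and hence $d/T\le\delta$.

\begin{assumption}[Effect function]\label{as:target}
The function $\mu(x,\cdot)$ is a finite sum $\sum_r b_r\,g_r(z_r^\top\alpha)$, or an average of such sums with respect to a probability measure. In each sum $z_r\in\mathbb{C}^d$, the $g_r$ are entire, and for all $r$, all $k\ge1$ and all $\alpha\in\cA$,
\[
\sum_r|b_r|^2\le\beta^2,\qquad \sum_r z_rz_r^*\le LS,\qquad z_r^*S^{-1}z_r\le L\delta,\qquad |g_r^{(k)}(z_r^\top\alpha)|\le L^k\sqrt{k!}.
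\]
\end{assumption}

\begin{example}[\textbf{Average coefficients}]\label{ex:coef}
Let $\mu=\alpha_p$, and let $e_p$ be the $p$-th unit vector. Take $g(u)=u$, $z=e_p/b$ and $b=\beta=\{(S^{-1})_{pp}/\delta\}^{1/2}$. Any other linear contrast is handled in the same way.
\end{example}

\begin{example}[\textbf{Probit marginal and treatment effects}]\label{ex:ame}
Suppose that $|\alpha_p|\le L_0$ on $\cA$ and $(S^{-1})_{pp}\le L_0/T$. With $\tau$ uniform on the unit circle, Cauchy's formula gives
\[
\alpha_p\Phi'(x_t^\top\alpha)=\E_\tau\big[\bar\tau\,\Phi\big((x_t+\tau e_p)^\top\alpha\big)\big].
\]
The vectors $z_t=x_t+\tau e_p$ satisfy $z_tz_t^*\le2x_tx_t^\top+2L_0S/T$. Fourier inversion gives $|\Phi^{(k)}(u)|\le\E[|Z|^{k-1}e^{|Z\,\mathrm{Im}\,u|}]$ for standard normal $Z$. So under Assumption~\ref{as:design}, Assumption~\ref{as:target} holds once $L$ exceeds a constant depending on $L_0$. The marginal effect in one period has $\beta=1$, and its time average has $\beta=T^{-1/2}$. The same bounds cover choice probabilities with a binary regressor $x_{tp}$ set to zero or one, and hence treatment effects.
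\end{example}

\begin{example}[\textbf{Probit counterfactuals}]\label{ex:cf}
The function $\Phi(z^\top\alpha)$ qualifies, with $\beta=1$, for any real $z$ of leverage at most $\delta$.
\end{example}

\subsection{Two designs with the same number of periods per coefficient}\label{sec:two}

Let $T=md$, with $m$ a large fixed even number and $d\to\infty$.

\paragraph{Blocks.}
Let $x_t=e_p$ in the $p$-th block of $m$ consecutive periods, and let $\cA=[-2,2]^d$. Every leverage is $1/m$, and Assumption~\ref{as:design}(i) holds with $L=2$. Hold all coefficients but the first fixed. The data then reveal only the first $m$ moments of $F(A_1)$. Since $F^{-1}$ is not a polynomial, two distributions of $A_1$ can share these moments and have different means. So $\E[A_1]$ is not consistently estimable, although $T\to\infty$. Here Assumption~\ref{as:design}(ii) holds only for $K\le\delta m$. Small leverage alone is therefore not enough.

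\paragraph{Dense covariates.}
When every coefficient enters most periods, $K$ can be of order $T$.

\begin{proposition}\label{prop:design}
Let $\|\alpha\|\le L_0$ on $\cA$. Suppose that one of the following holds, possibly after conditioning on a latent unit-specific variable.
\begin{enumerate}[(a)]
\item The $X_t$ are independent, with $\E e^{(X_t^\top v)^2/L_0^2}\le2$ and $\E(X_t^\top v)^2\ge1/L_0$ for all unit vectors $v$.
\item The stacked vector $X$ is centred Gaussian, and its covariance matrix has eigenvalues in $[1/L_0,L_0]$.
\end{enumerate}
There is $L=L(L_0)$ such that for every $\delta$ there are $\gamma,c>0$, depending on $(L_0,\delta)$, with the following property. If $d\le cT$, then with probability at least $1-c^{-1}e^{-cT}$, Assumption~\ref{as:design} holds with $K=\lfloor\gamma T\rfloor$, and $(T/L)I\le S\le LT\,I$.
\end{proposition}

Case (b) allows serial correlation. Dense designs with $d/T$ fixed still belong to regime (C). Under either link the Fisher information for $A$ is at most $S$. The information on $x_t^\top A$ is therefore at most the reciprocal of the leverage of $x_t$, and the leverages average to $d/T$.

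\section{The estimator}\label{sec:est}

\subsection{Moment function and starting value}

Define
\[
\psi(y,u)=\begin{cases}\Phi(u)-y&\text{for probit},\\ \{(1-y)e^{u/2}-ye^{-u/2}\}\,e^{-u^2/2}&\text{for logit}.\end{cases}
\]
Both functions are affine in $y$ and entire in $u$. If $\E Y=F(u)$, then $\E\psi(Y,u)=0$ and $a(u):=\E\,\partial_u\psi(Y,u)\in(0,1)$. The $k$-th derivative of $e^{-u^2/2}$ is bounded by $\E|Z|^k\le\sqrt{k!}$, so
\begin{equation}\label{psibound}
|\partial_u^k\psi(y,u)|\le4\sqrt{k!}\qquad\text{for } k\ge0,\ u\in\mathbb{R},\ y\in[-1,2].
\end{equation}
The starting value uses only the odd periods:
\[
\widehat\alpha=\arg\min_{\alpha\in\cA}\sum_{t\in\cT_0}\Big\{\int_0^{x_t^\top\alpha}F(u)\,\dd u-y_t\,x_t^\top\alpha\Big\}.
\]
It is well defined under Assumption~\ref{as:design}(i). It need not be consistent.

\subsection{Definition of the estimator}

Let $N=|\cT_1|$ and $(N)_j=N(N-1)\cdots(N-j+1)$. For $t\in\cT_1$ put
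\[
f_t(\theta)=\theta-\widehat\alpha-\frac{N}{1+L}\,S^{-1}x_t\,\psi(y_t,x_t^\top\theta).
\]
For $\varepsilon=(\varepsilon_t)_{t\in\cT_1}$ near zero, let $\theta(\varepsilon)$ be the solution near $\widehat\alpha$ of
\begin{equation}\label{fixed}
\theta=\widehat\alpha+\sum_{t\in\cT_1}\varepsilon_tf_t(\theta).
\end{equation}
Write $\partial_J$ for $\prod_{t\in J}\partial/\partial\varepsilon_t$ evaluated at $\varepsilon=0$. The estimating function of order $q$ and the estimator are
\begin{equation}\label{wdef}
w^{(q)}(y,x)=\sum_{j=0}^q\frac1{(N)_j}\sum_{J\subset\cT_1,\,|J|=j}\partial_J\,\mu(x,\theta(\varepsilon)),\qquad
\widehat\mu=\frac1n\sum_{i=1}^n w^{(q)}(Y_i,X_i).
\end{equation}

\subsection{Interpretation as an approximate inversion}

At $\varepsilon_t=1/N$, equation \eqref{fixed} becomes $\sum_{t\in\cT_1}x_t\psi(y_t,x_t^\top\theta)=0$. The power series of $\theta(\varepsilon)$ is thus a nonlinear Neumann series for inverting the moment equation. Formula \eqref{wdef} keeps only those terms in which no period occurs twice. Like finite-order AOI, it is a truncated inversion series, but it inverts a different map and uses no prior.

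Excluding repeated periods has two effects. First, when the series is re-expanded around the true $\alpha$, every nonconstant term contains a residual that is independent of its other factors. Only the truncation then causes bias. Second, the estimation errors in the $T$ indices lie in a $d$-dimensional space and are strongly dependent. Lemma~\ref{lem:dec} shows that, in products over at most $K$ distinct periods, they can be replaced by independent bounded variables without reducing the second moment. This is what controls the variance.

\section{Asymptotic theory}\label{sec:theory}

\subsection{Bias and variance}

Let $\E_\alpha$ denote expectation given $X=x$ and $A=\alpha$. The main result is a finite-sample bound for a fixed design.

\begin{theorem}\label{thm:main}
For every $L\ge1$ there are $\delta\in(0,1)$ and $c,C>0$, depending only on $L$, with the following property. Suppose that Assumptions~\ref{as:design} and~\ref{as:target} hold and that $Cd\le q\le K/C$. Then for every $\alpha\in\cA$,
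\[
w^{(q)}(Y,x)-\mu(x,\alpha)=U+\Delta,
\]
where $\E_\alpha U=0$, $(\E_\alpha|U|^4)^{1/4}\le C\beta$ and $(\E_\alpha|\Delta|^2)^{1/2}\le C\beta e^{-cq}$. In particular,
\[
\sup_{\alpha\in\cA}\big|\E_\alpha w^{(q)}(Y,x)-\mu(x,\alpha)\big|\le C\beta e^{-cq},\qquad
\sup_{\alpha\in\cA}\mathrm{Var}_\alpha\, w^{(q)}(Y,x)\le4C^2\beta^2 .
\]
\end{theorem}

Take $q=\lfloor K/C\rfloor$. Any two fixed-effect distributions with the same outcome probabilities at $x$ then have conditional average effects within $2C\beta e^{-cq}$ of each other. For the dense designs of Section~\ref{sec:two}, identified sets therefore shrink exponentially in $T$. For the block design with the same $d$ and $T$, they need not shrink at all.

Applied to Example~\ref{ex:coef}, the theorem estimates any contrast $v^\top\alpha$ in a single probit or logit regression with exponentially small bias. The variance is $O(v^\top S^{-1}v)$, the order attained by least squares in a linear model.

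\subsection{Inference}

Now let $T,d,K,q,\cA,\mu$ and the distribution of $(X,A)$ depend on $n$. Fix $L$ and the constants of Theorem~\ref{thm:main}. Let $\cG$ be a measurable set of designs on which Assumptions~\ref{as:design} and~\ref{as:target} hold, and set $w^{(q)}=0$ outside $\cG$. Let $\widehat\sigma^2$ be the sample variance of the $w^{(q)}(Y_i,X_i)$, and put $r_n=e^{-cq}+\PP(X\notin\cG)$.

\begin{theorem}\label{thm:clt}
Suppose that $\mu$ is real with $|\mu|\le L$ on $\cA$, that $\beta\le L$, and that $Cd\le q\le K/C$.
\begin{enumerate}[(i)]
\item $\{\E|\widehat\mu-\mu_0|^2\}^{1/2}\le C'(n^{-1/2}+r_n)$, where $C'$ depends only on $L$.
\item If $\sqrt n\,r_n\to0$ and $\mathrm{Var}\,\mu(X,A)$ is bounded away from zero, then
$\sqrt n(\widehat\mu-\mu_0)/\widehat\sigma\xrightarrow{d}\mathcal N(0,1)$.
\item If $\sqrt n\,r_n\to0$ and $\beta\to0$, then $\widehat\mu=n^{-1}\sum_i\mu(X_i,A_i)+o_P(n^{-1/2})$.
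\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
In the setting of Proposition~\ref{prop:design} there are $c_1,C_1>0$, depending only on $L_0$, such that the following holds. If $T\ge C_1(d+\log n)$ and $q=\lfloor c_1T\rfloor$, then Theorem~\ref{thm:clt} applies with $\sqrt n\,r_n\to0$ to average coefficients under either link, and to the probit effects of Example~\ref{ex:ame}. For coefficients and for time averages, $\beta=O(T^{-1/2})$.
\end{corollary}

\section{Counterfactual probabilities in the logit model}\label{sec:logit}

The function $\Lambda$ has poles, so $\Lambda(z^\top\alpha)$ does not satisfy Assumption~\ref{as:target}. The next result shows that this reflects a limit on all estimators. Let every unit have the same design $x$, fix $z\in\mathbb{R}^d$ with leverage $h\in(0,1]$, and let $\mu_0=\E[\Lambda(z^\top A)]$. Let $\mathcal R_n$ be the minimax root mean squared error over all distributions of $A$ on $\cA$, where $n\ge3$.

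\begin{theorem}\label{thm:logit}
Let $F=\Lambda$.
\begin{enumerate}[(i)]
\item There are $c,C>0$, depending only on $L$, such that if Assumption~\ref{as:design} holds with the $\delta$ of Theorem~\ref{thm:main} and $K\ge C(d+\log n)$, then
\[
\mathcal R_n\le Cn^{-1/2}\ \text{ if } h\log n\le\delta,\qquad
\mathcal R_n\le Ce^{-c\sqrt{\log n/h}}\ \text{ if } h\log n\ge1 .
\]
\item Suppose that $|z^\top S^{-1}x_t|\le h/2$ for all $t$, that $\cA\supset\{\alpha:\alpha^\top S\alpha\le50\log n\}$, and that $h\log n\ge1$. Then
\[
\mathcal R_n\ge\tfrac13\,e^{-4\pi^2\sqrt{\log n/h}} .
\]
\end{enumerate}
\end{theorem}

The first condition in (ii) separates $z$ from the observed covariates. Some such condition is needed, because $Y_t$ is unbiased when $z=x_t$. If $S$ is of order $T$ and $\|z\|^2\asymp d$, then $h\asymp d/T$. With $d/T$ a small constant, the logit error therefore decays more slowly than every power of $n$. On the same design, the probit error is $O(n^{-1/2})$ by Example~\ref{ex:cf} and Theorem~\ref{thm:clt}.

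\section{Conclusion}\label{sec:concl}

When covariate variation is spread over many periods, a static binary choice panel can support a number of fixed effects per unit that is proportional to its length. Average coefficients, and the usual probit effects, can then be estimated with exponentially small bias and bounded variance. No restriction on the dependence between effects and covariates is needed. The largest admissible ratio $d/T$, efficient computation, and models with lagged outcomes remain open.

\appendix
\section{Proofs}

\subsection{Notation}

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_p$ for $L^p$ norms. A \emph{phase} is uniform on the unit circle. A standard complex Gaussian vector $\zeta$ has independent circular coordinates with $\E|\zeta_k|^2=1$.

In this subsection and the next, $x_t\in\mathbb{R}^d$ are indexed by $N\ge K$ periods $t$, and $z_r\in\mathbb{C}^d$ by a disjoint finite set of indices $r$. Call a set of indices \emph{small} if it contains at most $K$ periods and at most one $r$. We assume that $q\ge1$, $d+q\le\delta^2K$, $\sum_r|b_r|^2\le1$ and
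\begin{equation}\label{frame}
\Big\|\sum_tx_tx_t^\top+\sum_rz_rz_r^*\Big\|\le1,\qquad
\Big\|\sum_{t\in J}x_tx_t^\top+z_rz_r^*\Big\|\le\delta\quad(|J|\le K,\ \text{all } r).
\end{equation}

Given $v\in\mathbb{C}^d$, a matrix $R$, entire maps $f_t:\mathbb{C}^d\to\mathbb{C}^d$ and an entire function $G$, define
\begin{equation}\label{system}
V_j=\sum_{|J|=j}\partial_JG(\theta(\varepsilon)),\qquad\text{where}\quad\theta=v+R\sum_t\varepsilon_tf_t(\theta).
\end{equation}
We have $\partial_J\theta=R\sum_{t\in J}\partial_{J\setminus\{t\}}f_t(\theta)$. The chain rule and induction give the following \emph{tree formula}. Take a rooted tree whose non-root vertices are the elements of $J$. Give a vertex $t$ with children $t_1,\dots,t_k$ the vector $\theta_t=R\,D^kf_t(v)[\theta_{t_1},\dots,\theta_{t_k}]$. The value of the tree is $D^kG(v)$ applied to the vectors of the root's children. Then $\partial_JG(\theta)$ is the sum of these values over all trees. In particular, it is linear in each $f_t$, $t\in J$, and homogeneous of degree $|J|$ in $R$.

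Below, $G(\theta)=\sum_rb_r\varphi_r(z_r^\top\theta)$. For either kind of index $i$ we write $\varphi_i(u)=\sum_kc_{ik}u^k$. A \emph{Gaussian system of size $D$} is a system \eqref{system} in which
\begin{itemize}
\item $v=\Xi\zeta$, with $\zeta$ standard complex Gaussian of any dimension, and $\|\Xi\|,\|R\|\le1$;
\item $f_t(\theta)=x_t\varphi_t(x_t^\top\theta)$, with $c_{t0}=c_{t1}=c_{r0}=0$ and $|c_{ik}|\le D^k/\sqrt{k!}$;
\item everything except $\zeta$ is nonrandom.
\end{itemize}
Let $\Gamma_j(D)$ be the supremum of $\|V_j\|_2$ over these systems. The constants $\kappa_0,\kappa_1,\kappa_2\ge1$ below are absolute.

\subsection{Auxiliary lemmas}

Put $\omega_0=1$ and $\omega_m=(m!\,2^m\delta^{m-1})^{1/2}$ for $m\ge1$.

\begin{lemma}\label{lem:dec}
Let $\|\Xi\|\le1$, $u_t=x_t^\top\Xi\zeta$ and $u_r=z_r^\top\Xi\zeta$. Let $\sum_ma_m\prod_iu_i^{m_i}$ be an entire power series in which every multi-index $m$ has small support. If the $y_i$ are independent phases, then
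\[
\Big\|\sum_ma_m\prod_iu_i^{m_i}\Big\|_2\le\Big\|\sum_ma_m\prod_i\omega_{m_i}y_i^{m_i}\Big\|_2 .
\]
\end{lemma}

\begin{proof}
Terms of different total degree are orthogonal on both sides. By Fatou's lemma it suffices to treat one degree $\ell$. Write $u_i=\xi_i^\top\zeta$. The vectors $\xi_i$ inherit the bounds \eqref{frame}.

Let $\Psi$ be a symmetric tensor of order $\ell$ and norm one. For a sequence $(i_1,\dots,i_\ell)$, let $\mathrm{rep}$ be the number of entries that equal an earlier entry. We claim that
\begin{equation}\label{repeat}
\sum\delta^{-\mathrm{rep}}\,\big|\langle\xi_{i_1}\otimes\dots\otimes\xi_{i_\ell},\Psi\rangle\big|^2\le2^\ell,
\end{equation}
where the sum is over sequences whose set of entries is small. Indeed, for any small set $I$ and any vector $\phi$,
\[
\sum_{i\notin I}|\langle\xi_i,\phi\rangle|^2+\delta^{-1}\sum_{i\in I}|\langle\xi_i,\phi\rangle|^2\le2\|\phi\|^2 .
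\]
Apply this to the sum over $i_\ell$, with $I=\{i_1,\dots,i_{\ell-1}\}$. Then apply it to $i_{\ell-1}$, coordinatewise in the last tensor slot, and continue. This proves \eqref{repeat}.

By symmetry, the inner product in \eqref{repeat} depends only on the multiplicities $m$ of the sequence. Call it $\Psi_m$. There are $\ell!/\prod_im_i!$ sequences with these multiplicities, and each has $\mathrm{rep}=\sum_{i:m_i\ge1}(m_i-1)$. By Cauchy--Schwarz,
\[
\ell!\,\Big|\sum_ma_m\Psi_m\Big|^2\le\sum_m|a_m|^2\prod_i\omega_{m_i}^2 .
\]
A homogeneous polynomial of degree $\ell$ in $\zeta$ has second moment equal to $\ell!$ times the squared norm of its symmetric coefficient tensor. Taking the supremum over $\Psi$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:sign}
Let $W_t$ be independent complex variables with mean zero and $|W_t|\le1$. Then $\|\sum_tW_tx_tx_t^\top\|$ and $|N^{-1}\sum_tW_t|$ both have $L^{2q}$ norm at most $\kappa_0\delta$.
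\end{lemma}

\begin{proof}
Treating real and imaginary parts separately, we may take $W_t$ real. For a real unit vector $v$, the numbers $p_t=(x_t^\top v)^2$ sum to at most one. The $K$ largest sum to at most $\delta$. Each of the others is at most $1/K$, so their squares sum to at most $1/K$. Hoeffding's inequality and a $1/4$-net of the sphere with at most $9^d$ points give
\[
\PP\Big(\Big\|\sum_tW_tx_tx_t^\top\Big\|>2\delta+2y\Big)\le2\cdot9^de^{-Ky^2/2}.
\]
The $L^{2q}$ norm is therefore $2\delta+O(\sqrt{(d+q)/K})=O(\delta)$. For the scalar average, Hoeffding's inequality gives $O(\sqrt{q/N})=O(\delta)$.
\end{proof}

We next allow constant and linear terms. Let $a_t\in[0,1]$ be nonrandom, $B=\sum_ta_tx_tx_t^\top$ and $M_t=B/N-a_tx_tx_t^\top$, so that $\sum_tM_t=0$. A \emph{noisy system with bounds $(\sigma_0,H)$} has a nonrandom $R$ with $\|R\|\le1$, and
\[
f_t(\theta)=x_t\varphi_t(x_t^\top\theta)+M_t\theta .
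\]
The functions $\varphi_i$ are random, independent over all indices $i$, and satisfy
\[
\E c_{t0}=\E c_{t1}=0,\qquad|c_{t0}|\le\sigma_0,\qquad c_{r0}=0,\qquad|c_{ik}|\le H^k/\sqrt{k!}\quad(k\ge1).
\]
Put $\varphi_t^+(u)=\sum_{k\ge2}c_{tk}u^k$, and split $f_t$ into the four parts
\[
c_{t0}x_t,\qquad c_{t1}x_tx_t^\top\theta,\qquad x_t\varphi_t^+(x_t^\top\theta),\qquad M_t\theta,
\]
called types $0,1,2,3$. By multilinearity, $V_j$ is a sum of terms $V_{j_0j_1j_2j_3}$ with $j_k$ vertices of type $k$ and $j_0+\dots+j_3=j$.

\begin{lemma}\label{lem:remove}
Take a noisy system with $v=\sigma_1\zeta$, where $\zeta$ is independent of the $\varphi_i$. For any $\sigma>0$ with $\sigma\ge\sigma_1\ge0$, and for $j\le q$,
\[
\|V_{j_0j_1j_2j_3}\|_2\le\kappa_1^j\,(\sigma_0/\sigma)^{j_0}(H\delta)^{j_1}\delta^{j_3}\;\Gamma_{j_2}\big(H\max\{3\sigma,\sqrt{3\sigma}\}\big).
\]
\end{lemma}

\begin{proof}
The term is a sum over disjoint sets $J_0,\dots,J_3$ of periods. We remove the requirement of distinct periods for all types except type 2.

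\medskip\noindent\textbf{Step 1 (Type 3).}
On the unit circle consider the probability densities
\[
p_1(y)=1+2\,\mathrm{Re}\sum_{k\ge1}(1-k)(-\bar y/4)^k,\qquad p_0(y)=1+2\,\mathrm{Re}\sum_{k\ge1}(-\bar y/4)^k .
\]
They satisfy $p_1\ge7/9$ and $1/3\le p_0\le5/3$. Let $W_t/4$ be i.i.d.\ with density $p_1$, and put $\rho_t=(p_0/p_1)(W_t/4)\in[0,3]$. Then $\E W_t^k=(1-k)(-1)^k$ and $\E\rho_tW_t^k=(-1)^k$. Hence $\E W_t=0$, $\E e^{uW_t}=(1+u)e^{-u}$ and $\E\rho_te^{uW_t}=e^{-u}$. For numbers $m_t$ with sum zero and any set $I$, it follows that
\[
\prod_{t\notin I}(1+\tau m_t)=\E\Big[\prod_{t\in I}\rho_t\;\exp\Big(\tau\sum_tW_tm_t\Big)\Big].
\]
Put $E_3=\sum_tW_tM_t$. For every symmetric $j_3$-linear form $\mathcal M$ on matrices we obtain
\begin{equation}\label{comp}
\sum_{J_3\cap I=\emptyset,\ |J_3|=j_3}\mathcal M[M_t:t\in J_3]=\frac1{j_3!}\,\E\Big[\prod_{t\in I}\rho_t\;\mathcal M[E_3,\dots,E_3]\Big].
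\end{equation}
If $\mathcal M$ is a tensor power of a linear functional, this follows by comparing coefficients of $\tau^{j_3}$. Such powers span all symmetric forms. We apply \eqref{comp} with $I=J_0\cup J_1\cup J_2$. By Lemma~\ref{lem:sign}, $\|E_3\|$ has $L^{2q}$ norm at most $8\kappa_0\delta$.

\medskip\noindent\textbf{Step 2 (Colouring).}
Assign the periods independently and uniformly to classes $\cC_0,\cC_1,\cC_2$. The event that $J_k\subset\cC_k$ for $k=0,1,2$ has probability $3^{-|I|}$. Hence $V_{j_0j_1j_2j_3}$ is $9^{j_0+j_1+j_2}$ times an average, over $W$ and the colouring, of a sum $\widetilde V$ restricted to $J_k\subset\cC_k$. In $\widetilde V$, each $\varphi_t$ is multiplied by $\rho_t/3\in[0,1]$. This preserves the hypotheses, so we absorb the factor into $\varphi_t$. By Minkowski's inequality we may fix $W$ and the colouring.

To describe $\widetilde V$, consider the equation
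\begin{equation}\label{aux}
\theta=\sigma_1\zeta+R\Big\{\sum_{t\in\cC_0}\eta_tx_t+\sum_{t\in\cC_1}y_tx_tx_t^\top\theta+\sum_{t\in\cC_2}\varepsilon_tx_t\varphi_t^+(x_t^\top\theta)+\tau_3E_3\theta\Big\}.
\end{equation}
Expand $\sum_{J_2\subset\cC_2,\,|J_2|=j_2}\partial_{J_2}G(\theta)$ in $(\eta,y,\tau_3)$. Let $Q(\eta,y)$ be the part of the coefficient of $\tau_3^{j_3}$ that has degree $j_0$ in $\eta$ and degree $j_1$ in $y$. Then $\widetilde V$ consists of the square-free monomials of $Q$, evaluated at $\eta_t=c_{t0}$ and $y_t=c_{t1}$.

\medskip\noindent\textbf{Step 3 (Types 0 and 1).}
Condition on $\zeta$, on the $\varphi_r$, and on the $\varphi_t$ with $t\in\cC_2$. The variables $c_{t0}$, $t\in\cC_0$, and $c_{t1}$, $t\in\cC_1$, remain independent and centred. So the conditional second moment of $\widetilde V$ is at most $\sigma_0^{2j_0}H^{2j_1}$ times the sum of the squared moduli of the square-free coefficients of $Q$.

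Now let $\eta$ be standard complex Gaussian and let the $y_t$ be phases, all independent. All monomials in $(\eta,y)$ are orthogonal, and the square-free ones have norm one. Therefore
\[
\|\widetilde V\|_2\le(\sigma_0/\sigma)^{j_0}H^{j_1}\,\|Q(\sigma\eta,y)\|_2 .
\]

\noindent\textbf{Step 4 (Reduction to a Gaussian system).}
Condition on $y$ and the $\varphi_i$, and put $E_1=\sum_{t\in\cC_1}y_tx_tx_t^\top$. In \eqref{aux}, replace $(\eta,y)$ by $(\sigma\eta,\tau_1y)$. If $|\tau_k|\,\|E_k\|\le1/4$ for $k=1,3$, then $P=(I-\tau_1RE_1-\tau_3RE_3)^{-1}$ has norm at most $2$. The equation becomes
\[
\theta=P\Big(\sigma_1\zeta+\sigma R\sum_{t\in\cC_0}\eta_tx_t\Big)+PR\sum_{t\in\cC_2}\varepsilon_tx_t\varphi_t^+(x_t^\top\theta).
\]
The first term is a matrix of norm at most $3\sigma$ applied to $(\zeta,\eta)$. Dividing $\theta$ by $3\sigma$ multiplies $c_{tk}$ by $(3\sigma)^{k-1}$ for $k\ge2$, and $c_{rk}$ by $(3\sigma)^k$ for $k\ge1$. Apart from the bound $\|PR\|\le2$, which costs $2^{j_2}$, the result is a Gaussian system of size $D'=H\max\{3\sigma,\sqrt{3\sigma}\}$.

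Extract the coefficient of $\tau_1^{j_1}\tau_3^{j_3}$ by Cauchy's estimate. Taking the part of degree $j_0$ in $\eta$ is an orthogonal projection. The conditional $L^2$ norm of $Q(\sigma\eta,y)$ is thus at most
\[
(4\|E_1\|)^{j_1}(4\|E_3\|)^{j_3}\,2^{j_2}\,\Gamma_{j_2}(D').
\]
Integrating over $y$ and $W$ with Lemma~\ref{lem:sign} proves the claim.
\end{proof}

\begin{lemma}\label{lem:gauss}
If $D\ge1$ and $\kappa_2D^2\delta^{1/4}\le1$, then $\Gamma_j(D)\le4D\,(\kappa_2D^2\delta^{1/4})^j$ for $0\le j\le q$.
\end{lemma}

\begin{proof}
Take $\kappa_2=160\kappa_1$ and a Gaussian system of size $D$. By the tree formula, $V_j$ is a linear combination, with nonrandom coefficients, of products
\[
\varphi_r^{(k_r)}(u_r)\prod_{t\in J}\varphi_t^{(k_t)}(u_t),
\]
where $k_i$ is the number of children of vertex $i$. The indices in each product are distinct and form a small set. Lemma~\ref{lem:dec} therefore applies, and its substitution acts on each factor separately. It replaces $\varphi_i^{(k)}(u_i)/k!$ by
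\[
\tilde c_{ik}=\sum_{m\ge0}\binom{k+m}{k}c_{i,k+m}\,\omega_m\,y_i^m .
\]
Since $\binom{k+m}{k}\le2^{k+m}$, the term with $m\ge1$ is at most $(\sqrt2D)^k(k!)^{-1/2}(2D)^m\delta^{(m-1)/2}$ in modulus. Also $2D\sqrt\delta\le1/2$. Using $c_{t0}=c_{t1}=c_{r0}=0$, we find
\[
|\tilde c_{ik}|\le\frac{(8D^2)^k}{\sqrt{k!}}\ \ (k\ge1),\qquad|\tilde c_{t0}|\le8D^2\sqrt\delta,\qquad|\tilde c_{r0}|\le4D,
\]
and $\tilde c_{t0},\tilde c_{t1},\tilde c_{r0}$ have mean zero. For $j=0$, independence gives $\|V_0\|_2\le\|\sum_rb_r\tilde c_{r0}\|_2\le4D$.

For $j\ge1$ the root has a child, so $\tilde c_{r0}$ does not occur. The substituted expression is then $V_j$ for a noisy system with $v=0$, $M_t=0$, $\sigma_0=8D^2\sqrt\delta$ and $H=8D^2$. Apply Lemma~\ref{lem:remove} with $\sigma=1/(192D^2)$. This choice gives $H\sqrt{3\sigma}=D$, and both $\sigma_0/\sigma$ and $H\delta$ are at most $\vartheta:=1536D^4\sqrt\delta\le1$.

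Because $v=0$, a tree has nonzero value only if all its leaves have type 0 and every vertex of type 2 has at least two children. Thus $j_0>j_2$, which implies $j_2<j$ and $j_0+j_1\ge j/2$. There are at most $4^j$ triples $(j_0,j_1,j_2)$. Hence
\[
\Gamma_j(D)\le(4\kappa_1\sqrt\vartheta)^j\max_{j'<j}\Gamma_{j'}(D)\le(\kappa_2D^2\delta^{1/4})^j\max_{j'<j}\Gamma_{j'}(D),
\]
and the result follows by induction.
\end{proof}

\begin{lemma}\label{lem:key}
For every $H\ge1$ and $\epsilon\in(0,1)$ there are $\delta_0,C>0$ such that, if $\delta\le\delta_0$, every noisy system with bounds $(H,H)$ and nonrandom $v$ satisfies
\[
\|V_j\|_2\le C\epsilon^je^{\epsilon\|v\|^2},\qquad0\le j\le q.
\]
\end{lemma}

\begin{proof}
For an entire function $f$ on $\mathbb{C}^d$, Cauchy--Schwarz applied to its Taylor series gives $|f(v)|^2\le e^{\|v\|^2/\sigma^2}\E|f(\sigma\zeta)|^2$. Apply this to $V_j$ as a function of $v$, with $\sigma=8\kappa_1H/\epsilon$. Then use Lemma~\ref{lem:remove} with $\sigma_1=\sigma$, and Lemma~\ref{lem:gauss} with $D=3\sigma H$. Choose $\delta_0$ so that $H\delta_0$ and $\kappa_2D^2\delta_0^{1/4}$ are at most $\epsilon/(8\kappa_1)$. Each of the at most $8^j$ terms $V_{j_0j_1j_2j_3}$ then has norm at most $4D(\epsilon/8)^j$.
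\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The function $w^{(q)}$ is linear in $\mu$, as are $U$ and $\Delta$ below. By Minkowski's inequality it suffices to treat a single finite sum in Assumption~\ref{as:target}, with $\beta=1$. Fix $\alpha\in\cA$, and put $u_t=x_t^\top\alpha$ and $a_t=a(u_t)$. All expectations are given $(x,\alpha)$. Define
\[
\varphi_t(u)=a_tu-\psi(Y_t,u_t+u),\qquad\varphi_r(u)=g_r(z_r^\top\alpha+u)-g_r(z_r^\top\alpha).
\]
By \eqref{psibound}, these meet the conditions of a noisy system with bounds $(H,H)$, where $H=\max\{L,5\}$.

\medskip\noindent\textbf{Step 1 (Normalization).}
Let $\Sigma=(1+L)S$. Replace $\theta$ by $\Sigma^{1/2}(\theta-\alpha)$, and replace $x_t,z_r$ by $\Sigma^{-1/2}x_t,\Sigma^{-1/2}z_r$. Then \eqref{frame} holds. We take $\delta<1/L$, which forces $N>K$ by Assumption~\ref{as:design}. For $C$ large, $d+q\le\delta^2K$. The target minus its true value is now $G(\theta)=\sum_rb_r\varphi_r(z_r^\top\theta)$. Let $\widehat v=\Sigma^{1/2}(\widehat\alpha-\alpha)$ and
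\[
\lambda=\frac{\min_{|u|\le L}\min\{F'(u),a(u)\}}{L(1+L)} .
\]
Assumption~\ref{as:design}(i) gives $\lambda I\le B\le I$ for $B=\sum_{t\in\cT_1}a_tx_tx_t^\top$.

The objective defining $\widehat\alpha$ is $\lambda$-strongly convex on the parameter set. Hence $\|\widehat v\|\le\|Z\|/\lambda$, where $Z=\sum_{t\in\cT_0}x_t\{Y_t-F(u_t)\}$. Hoeffding's lemma gives $\E e^{v^\top Z}\le e^{\|v\|^2/8}$ for real $v$. Integrating over $v\sim\mathcal N(0,2I)$ yields
\begin{equation}\label{pilot}
\E e^{\|Z\|^2}\le2^{d/2}.
\end{equation}

\noindent\textbf{Step 2 (Re-expansion around the true value).}
In the new coordinates, \eqref{fixed} reads $\theta=\widehat v+\sum_t\varepsilon_tf_t(\theta)$, with $f_t=\bar f+h_t$ and
\[
\bar f(\theta)=\theta-\widehat v-B\theta,\qquad h_t(\theta)=N\{x_t\varphi_t(x_t^\top\theta)+M_t\theta\}.
\]
For entire maps $k_1,\dots,k_j$, let $j!\,P_j[k_1,\dots,k_j]$ be the mixed derivative of $G(\theta)$ at $\varepsilon=0$ when $\theta=\widehat v+\sum_{l\le j}\varepsilon_lk_l(\theta)$. The form $P_j$ is symmetric and multilinear. Write $\mathrm{av}$ for an average over subsets of $\cT_1$. Then
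\begin{align}
w^{(q)}-\mu(x,\alpha)&=\sum_{j=0}^q\operatorname*{av}_{|J|=j}P_j[f_t:t\in J]\notag\\
&=\sum_{i=0}^q\sum_{j=i}^q\binom ji\operatorname*{av}_{|I|=i}P_j[(h_t)_{t\in I},\bar f,\dots,\bar f].\label{reexp}
\end{align}
Let $\theta_s(\varepsilon)$ solve $\theta=\widehat v+s\bar f(\theta)+\sum_t\varepsilon_th_t(\theta)$. The part of $G(\theta_s(\varepsilon))$ of degree $j$ in $(s,\varepsilon)$ is $P_j$ with every argument equal to $s\bar f+\sum_t\varepsilon_th_t$. So for small $s$,
\[
U_i(s):=\frac1{(N)_i}\sum_{|I|=i}\partial_IG(\theta_s(\varepsilon))=\sum_{j\ge i}s^{j-i}\binom ji\operatorname*{av}_{|I|=i}P_j[(h_t)_{t\in I},\bar f,\dots,\bar f].
\]
The inner sum in \eqref{reexp} is therefore the Taylor polynomial of $U_i$ of degree $q-i$, evaluated at $s=1$.

\medskip\noindent\textbf{Step 3 (Bounds on a disc).}
The equation for $\theta_s$ is equivalent to
\[
\theta=v_s+R_s\sum_t\varepsilon_th_t(\theta),\qquad R_s=\{I-s(I-B)\}^{-1},\qquad v_s=(1-s)R_s\widehat v .
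\]
Let $s_0=1+\lambda/2$. For $|s|\le s_0$ we have $\|R_s\|\le2/\lambda$ and $\|v_s\|\le6\|Z\|/\lambda^2$. By the tree formula, $U_i$ is holomorphic near this closed disc.

Choose $\epsilon=\min\{\lambda/(8e),\lambda^4/72\}$, and take $\delta\le\delta_0$ from Lemma~\ref{lem:key}. The vector $\widehat v$ is independent of the outcomes in $\cT_1$, so the lemma applies conditionally on it. Use homogeneity in $R$, the inequality $N^i/(N)_i\le e^i$, and \eqref{pilot}. Since $v_1=0$, this gives
\begin{equation}\label{Ubound}
\|U_i(1)\|_2\le C4^{-i},\qquad\sup_{|s|\le s_0}\|U_i(s)\|_2\le C4^{-i}2^{d/4},\qquad0\le i\le q.
\end{equation}

\noindent\textbf{Step 4 (Conclusion).}
We have $U_0(1)=G(0)=0$. Put $U=\sum_{i=1}^qU_i(1)$ and $\Delta=w^{(q)}-\mu(x,\alpha)-U$. By Step 2, $-\Delta$ is the sum of the Taylor remainders. Cauchy's estimate and \eqref{Ubound} give
\[
\|\Delta\|_2\le\sum_{i=0}^qC4^{-i}2^{d/4}\frac{s_0^{-(q-i)}}{s_0-1}\le C'2^{d/4}s_0^{-q}.
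\]
This is at most $C'e^{-cq}$ once $q$ exceeds a large multiple of $d$.

At $s=1$ the base point is zero. Every tree in $U_i(1)$, $i\ge1$, has a leaf $t$, which contributes $h_t(0)=-Nx_t\psi(Y_t,u_t)$. This factor has mean zero, and no other factor depends on $Y_t$. Hence $\E U=0$.

For the fourth moment, note that $U_i(1)$ is a multi-affine polynomial of degree at most $i$ in $\xi_t=Y_t-F(u_t)$. Independently over $t$, draw signs $\tilde\xi_t\in\{-1,1\}$ with $\E[\tilde\xi_t\,|\,\xi_t]=\xi_t$. These signs are symmetric. By Jensen's inequality, replacing $\xi$ by $\tilde\xi$ does not decrease the $L^4$ norm. By \eqref{psibound}, the system with $F(u_t)+\tilde\xi_t$ in place of $Y_t$ is again a noisy system with bounds $(H,H)$. So the first bound in \eqref{Ubound} still holds.

A polynomial of degree $i$ in independent symmetric signs has $L^4$ norm at most $3^{i/2}$ times its $L^2$ norm \citep{Bon70}. Therefore $\|U\|_4\le C\sum_i(\sqrt3/4)^i$, which is bounded.\qed

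\subsection{Proof of Theorem~\ref{thm:clt}}

Write $w^{(q)}=\widetilde w+e$, where
\[
\widetilde w=\mu(X,A)+\mathbf 1\{X\in\cG\}U,\qquad e=\mathbf 1\{X\in\cG\}\Delta-\mathbf 1\{X\notin\cG\}\mu(X,A).
\]
By Theorem~\ref{thm:main}, $\E[\widetilde w\,|\,X,A]=\mu(X,A)$, and $\|\widetilde w\|_4$ is bounded. Also $|\E e|=O(r_n)$ and $\E|e|^2=O(r_n)$. This proves (i).

If $\sqrt n\,r_n\to0$, then $n^{-1/2}\sum_ie_i\to0$ in $L^2$. The sample standard deviations of $w^{(q)}$ and $\widetilde w$ differ by at most $(n^{-1}\sum_i|e_i|^2)^{1/2}=o_P(1)$. Moreover, $\mathrm{Var}\,\widetilde w\ge\mathrm{Var}\,\mu(X,A)$. Lyapunov's theorem, together with Chebyshev's inequality for the sample variance of $\widetilde w$, gives (ii). Part (iii) follows because $\widetilde w-\mu(X,A)$ has mean zero and variance $O(\beta^2)$.\qed

\subsection{Proofs of Proposition~\ref{prop:design} and Corollary~\ref{cor}}

Constants here depend on $L_0$. In both cases, for a unit vector $v$ and a set $J$, the variable $\sum_{t\in J}(X_t^\top v)^2$ is a sum of $|J|$ independent nonnegative variables with bounded sub-exponential norms and means at least $1/L_0$. In case (b) this follows by diagonalizing the covariance matrix. We use Bernstein's inequality and a $1/4$-net of size at most $9^d$.

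First, if $d\le cT$, then with probability at least $1-4e^{-cT}$,
\[
\sum_{t\in\cT_k}X_tX_t^\top\ge\frac{T}{4L_0}I,\qquad k=0,1.
\]
Second, let $\gamma\in(0,1]$ and $d\le\gamma T$. There are at most $(e/\gamma)^{\gamma T}$ sets with $|J|\le\gamma T$. A union bound shows that, with probability at least $1-e^{-\gamma T}$,
\begin{equation}\label{rip}
\max_{|J|\le\gamma T}\Big\|\sum_{t\in J}X_tX_t^\top\Big\|\le C\gamma\log(e/\gamma)\,T .
\end{equation}

We use \eqref{rip} three times. With $\gamma=1$ it gives $\|S\|\le CT$. Hence, for every $\alpha\in\cA$, at most $CL_0^2T/L^2$ periods have $|X_t^\top\alpha|>L$. Next choose $\gamma_1$ so that the right side of \eqref{rip} is at most $T/(8L_0)$, and take $L$ with $CL_0^2/L^2\le\gamma_1$. After enlarging $L$, this gives Assumption~\ref{as:design}(i) and the bounds on $S$. Finally choose $\gamma$ so that the right side is at most $\delta T/L$. This gives Assumption~\ref{as:design}(ii) and proves the proposition.

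For the corollary, enlarge $L$ as required by Examples~\ref{ex:coef} and~\ref{ex:ame} and by the bound on $\mu$. Then take $\delta$ from Theorem~\ref{thm:main}, and let $\cG$ be the event in Proposition~\ref{prop:design}. For $c_1$ small and $C_1$ large, $Cd\le q\le K/C$ and $r_n=O(1/n)$.\qed

\subsection{Proof of Theorem~\ref{thm:logit}}

\paragraph{Upper bound.}
We use the identity
\[
\Lambda(u)=\frac12+\int_0^\infty\frac{\sin\omega u}{\sinh\pi\omega}\,\dd\omega .
\]
Truncating the integral at $\Omega$ causes a uniform error $O(e^{-\pi\Omega})$ when $\Omega$ is bounded away from zero. Put $\tilde z=z\sqrt{\delta/h}$, $\tilde\omega=\omega\sqrt{h/\delta}$ and $b_\omega=\tilde\omega e^{\tilde\omega^2/2}$. Then $\sin(\omega z^\top\alpha)=b_\omega\,g(\tilde z^\top\alpha)$ with $g(u)=\sin(\tilde\omega u)/b_\omega$. On the real line, $|g^{(k)}|\le\tilde\omega^{k-1}e^{-\tilde\omega^2/2}\le\sqrt{k!}$. So the truncated target satisfies Assumption~\ref{as:target} with $\beta=\int_0^\Omega b_\omega/\sinh(\pi\omega)\,\dd\omega$.

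Since $K\ge C(d+\log n)$, Theorem~\ref{thm:main} applies with $e^{-cq}\le n^{-1/2}$. It gives
\[
\mathcal R_n\le C(1+\beta)n^{-1/2}+Ce^{-\pi\Omega}.
\]
If $h\log n\le\delta$, take $\Omega=\log n$. Then $\tilde\omega^2\le\omega$ on $[0,\Omega]$, so $\beta\le C$. If $h\log n\ge1$, take $\Omega^2=\delta\log n/(2h)$. Then $\beta\le Cn^{1/4}$, and the claim follows from $\sqrt{\log n/h}\le\log n$.

\paragraph{Lower bound.}
Restrict the effect to the line $\alpha=aS^{-1}z/h$, $a\in\mathbb{R}$. On this line $z^\top\alpha=a$, $\alpha^\top S\alpha=a^2/h$ and $x_t^\top\alpha=\gamma_ta$, where $|\gamma_t|\le1/2$ and $\sum_t\gamma_t^2=1/h$. The likelihood is $2^{-T}e^{s_ya}/Z(a)$, with
\[
s_y=\sum_t\gamma_t(y_t-\tfrac12),\qquad Z(a)=\prod_t\cosh(\gamma_ta/2)\in\big[1,e^{a^2/(8h)}\big].
\]
Let $m=\int Z(a)e^{-a^2/h}\dd a$, so that $\sqrt{\pi h}\le m\le2$. Put $\omega=4\pi\sqrt{\log n/h}$, which is at least $4\pi/h$. Since $Z$ is even,
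\[
p_\pm(a)=m^{-1}Z(a)e^{-a^2/h}(1\pm\sin\omega a)
\]
are probability densities. For real $s$,
\[
\Big|\int e^{(s+i\omega)a-a^2/h}\dd a\Big|=e^{-h\omega^2/4}\int e^{sa-a^2/h}\dd a .
\]
The two outcome distributions are therefore within $e^{-h\omega^2/4}\le n^{-39}$ in total variation.

The two average effects differ by
\[
\frac2m\,\mathrm{Im}\int\Lambda(a)Z(a)e^{-a^2/h+i\omega a}\,\dd a .
\]
Move the contour to $\mathrm{Im}\,a=2\pi$. The only pole crossed is $i\pi$, where $\Lambda$ has residue one. We have $Z(i\pi)=\prod_t\cos(\gamma_t\pi/2)\ge e^{-\pi^2/(4h)}$. The pole thus contributes $2\pi Z(i\pi)e^{\pi^2/h-\pi\omega}\ge2\pi e^{-\pi\omega}$ to the imaginary part.

On the new contour, $|\Lambda|\le1$ and $|Z(a)|\le Z(\mathrm{Re}\,a)$. The remaining integral is at most $me^{4\pi^2/h-2\pi\omega}\le me^{-\pi\omega}$ in modulus. So the average effects differ by at least $(2\pi-2)e^{-\pi\omega}\ge4e^{-\pi\omega}$.

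Finally, condition $p_\pm$ on $a^2/h\le50\log n$, so that both are supported in $\cA$. This changes each by at most $2n^{-43}$ in total variation. Since $e^{-\pi\omega}\ge n^{-40}$, the average effects still differ by at least $3e^{-\pi\omega}$. The distributions of the $n$ observations are within $n(n^{-39}+4n^{-43})\le1/2$ in total variation. Le Cam's two-point bound gives $\mathcal R_n\ge\frac38e^{-\pi\omega}$.\qed

\end{document}
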